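\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\lamH}{\lambda_1(A_H)}
\newcommand{\gap}{\delta_{\mathrm{gap}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Adjacency Spectral Radius Under Effective-Resistance Sampling:\\
A Second-Order Expansion Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a connected unweighted graph with $n$ vertices, $m$ edges, maximum degree
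$\Delta$ and spectral radius $\lambda$, and let $H$ be its Spielman--Srivastava
sparsifier built from $q$ samples. Steier bounded $|\lamH-\lambda|$ for graphs with a
delocalized Perron vector and a large spectral gap. We remove both hypotheses and
identify the shift. Put $b=n\Delta/q$. For every $q\ge(\Delta/\lambda)\,n\log n$, with
high probability,
\[
\lamH=\lambda_1\!\left(A_G+\frac{S}{\lambda}\right)
+O\!\left(\frac{\Delta}{\lambda}\sqrt{b\log n}+\frac{b^2\Delta^2}{\lambda^3}\right),
\]
where $S$ is an explicit diagonal matrix determined by $q$ and the effective
resistances. In the same range the distortion is
$O((\Delta/\lambda)(b+\sqrt{b\log n}))$. For every connected regular graph it equals
$(1+o(1))\,m/q$ when $n\log n\le q=o(m/\log n)$. We give graphs attaining the terms
$b\Delta/\lambda$ and $\sqrt{b\log n}$, and we answer Steier's question on sparsifiers
that delete edges.
\end{abstract}

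\section{Introduction}\label{sec:intro}

Epidemic simulations on a large contact network $G$ become much cheaper if $G$ is first
replaced by a sparse weighted subgraph $H$. A standard choice is the sampler of Spielman
and Srivastava~\cite{ss}, which draws $q$ edges with probabilities proportional to their
effective resistances. With $q=\lceil cn\log n/\eps^2\rceil$ and $c$ a large constant,
it approximates the Laplacian within a factor $1\pm\eps$. Its effect on network dynamics
has been studied experimentally in~\cite{mercier,fitz}. The mean-field epidemic
threshold, however, is $1/\lambda$, where $\lambda=\lambda_1(A_G)$ is the top eigenvalue
of the \emph{adjacency} matrix~\cite{vanmieghem}.

Steier~\cite{steier} studied how the sampler moves this eigenvalue. His main theorem
\cite[Theorem~7.4]{steier} takes $c\ge4$, $\eps\le1/2$ and $n$ large. It assumes that
the unit Perron vector $v$ satisfies $\|v\|_\infty\le K/\sqrt n$ and that the gap
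$\gap=\lambda-\lambda_2(A_G)$ is at least $8\eps\Delta/\sqrt c$, where $\Delta$ is the
maximum degree. The conclusion is that, with probability at least $1-4n^{-1/2}$,
\begin{equation}\label{eq:steier}
|\lamH-\lambda|\le\frac{4K\eps\Delta\sqrt{\log n}}{\sqrt{cn}}
+\frac{8\eps^2\Delta^2}{c\,\gap}.
\end{equation}
The gap hypothesis fails for networks made of similar, weakly linked communities. Also,
\eqref{eq:steier} is only an upper bound. We therefore ask:

\begin{quote}
\emph{By how much, and in which direction, does effective-resistance sampling move the
spectral radius of a graph with no assumed spectral structure?}
\end{quote}

\noindent We know of no improvement of~\eqref{eq:steier} for this sampler, but two lines
of work on random matrices are close to the question. The first computes the upward
shift of an outlying eigenvalue caused by noise. F\"uredi and Koml\'os~\cite{fk} found
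it for matrices whose entries have a common positive mean, and Erd\H{o}s, Knowles, Yau
and Yin~\cite{ekyy} treated sparse Erd\H{o}s--R\'enyi graphs. Outliers of inhomogeneous
models are studied in~\cite{cch,glz}. The correction we obtain is of the
F\"uredi--Koml\'os type. In those papers the mean has low rank, whereas our mean $A_G$
may have full rank and many eigenvalues very close to the largest.

The second line allows an arbitrary mean. Oliveira~\cite{oliveira} and Lu and
Peng~\cite{lupeng} control eigenvalues through the norm of the noise, which is much
larger than the shift we seek. The inequalities of Bandeira, Boedihardjo and van
Handel~\cite{bbvh} and of Brailovskaya and van Handel~\cite{brvh} compare the spectrum
with that of a free model. For sums of independent matrices, their error includes
$\log n$ times the largest norm of a summand. On a regular graph this is already of
order $\log n$ times the shift (Section~\ref{sec:comparison}).

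\paragraph{Contributions.}
Write $R_{ij}$ for the effective resistance of an edge, and set
\[
b=\frac{n\Delta}{q},\qquad
S=\frac{n-1}{q}\,\diag\Bigl(\sum_{j\sim i}\frac1{R_{ij}}\Bigr)_{i\le n},\qquad
\beta=\lambda_1\Bigl(A_G+\frac S\lambda\Bigr)-\lambda .
\]
Our main result (Theorem~\ref{thm:main}) is that for every connected unweighted graph
and every $q\ge(\Delta/\lambda)\,n\log n$, with high probability,
\begin{equation}\label{eq:intro}
\lamH=\lambda+\beta
+O\!\left(\frac\Delta\lambda\sqrt{b\log n}+\frac{b^2\Delta^2}{\lambda^3}\right).
\end{equation}
The condition on $q$ is implied by the hypotheses of~\eqref{eq:steier}. For regular
graphs it is just $q\ge n\log n$. The consequences and complements are as follows.

\begin{enumerate}[label=(\alph*)]
\item \emph{A bound without gap or delocalization.} If
$q=\lceil cn\log n/\eps^2\rceil$ and $\eps^2\Delta\le c\lambda$, then with high
probability (Corollary~\ref{cor:distortion})
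\[
|\lamH-\lambda|=O\!\left(\frac{\eps\Delta^{3/2}}{\sqrt c\,\lambda}
+\frac{\eps^2\Delta^2}{c\,\lambda\log n}\right).
\]
Let $m$ be the number of edges. This improves~\eqref{eq:steier} by a factor
$\Omega((\lambda/\gap)\sqrt{\log n})$ when $q\le m$, and by
$\Omega((\lambda/\gap)\log n)$ when $q\le m/\log n$.

\item \emph{The size and sign of the shift.} Every connected graph has
$\beta\ge(n-1)\lambda/(4q)$ (Proposition~\ref{prop:bias}). If the average degree is
$(1-o(1))\Delta$ and $(\Delta/\lambda)n\log n\le q=o(m/\log n)$, then with high
probability $\lamH-\lambda=(1+o(1))\,m/q$, whatever the geometry of the graph
(Corollaries~\ref{cor:regular} and~\ref{cor:near}).

\item \emph{Lower bounds.} We construct graphs on which the distortion has order at
least $b\Delta/\lambda$, and graphs on which it has order at least $\sqrt{b\log n}$, in
the ranges of $q$ given in Section~\ref{sec:lower}. We also exhibit a
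$(1\pm\eps)$-sparsifier that deletes an edge and has spectral radius at least
$\eps\Delta/3$, although $\lambda<\sqrt{3\Delta}$. This answers
\cite[Open Problem~8.5]{steier}.

\item \emph{The case of a large gap.} Under the hypotheses of~\eqref{eq:steier}, and
with no upper limit on $q$, its two terms can be divided by $\sqrt{\log n}$ and $\log n$
respectively, at the cost of an absolute constant (Proposition~\ref{prop:gap}).
\end{enumerate}

The proof of~\eqref{eq:intro} uses two ideas. First, the rows of $A_G$ have length at
most $\sqrt\Delta$, so the spectral projection onto $[\lambda/2,\lambda]$ has diagonal
entries at most $4\Delta/\lambda^2$. Working with this whole subspace replaces both
hypotheses of~\eqref{eq:steier}. Second, we let the samples arrive in continuous time
and add a matrix drift that makes a resolvent an exact martingale. This is a Poisson,
matrix-valued version of the random characteristics of von Soosten and
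Warzel~\cite{vsw}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:bias} estimates $\beta$.
Section~\ref{sec:poisson} collects the probabilistic tools. Section~\ref{sec:main}
proves the main theorem and its corollaries. Section~\ref{sec:lower} contains the lower
bounds, Section~\ref{sec:comparison} the comparison with earlier estimates, and
Section~\ref{sec:discussion} the remaining questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a connected simple unweighted graph on $\{1,\dots,n\}$, $n\ge3$, with
edge set $E$, $m=|E|$, degrees $d_i$, adjacency matrix $A=A_G$ and Laplacian $L_G$. Its
spectral radius is $\lambda$, and $v$ is its positive unit Perron vector. We often use
the standard bounds $\sqrt\Delta\le\lambda\le\Delta$. Put $\ell=\log n>1$. The symbol
$\|\cdot\|$ denotes the Euclidean or operator norm. The letter $C$ denotes an absolute
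constant and $C_a$ a constant depending only on $a$. Both may change from line to line.

For $e=\{i,j\}$ let $P_e=\be_i\be_j^\top+\be_j\be_i^\top$. Then $A=\sum_eP_e$, and
$P_e^2$ is the projection onto the two coordinates of $e$. We write $R_e$ for the
effective resistance of $e$. By Kirchhoff's theorem, $R_e$ is the probability that $e$
lies in a uniform spanning tree, and so $\sum_eR_e=n-1$. See~\cite{lp} for this and the
other facts on electrical networks used below.

\begin{definition}[Sampling scheme~\cite{ss}]
Given an integer $q\ge1$, draw $q$ edges independently with probabilities
$p_e=R_e/(n-1)$. Each draw of $e$ adds $b_e=1/(qp_e)$ to the weight of $e$ in $H$.
\end{definition}

\begin{definition}[Parameters and bias]
Set
\[
\theta=\frac{n-1}q,\qquad b=\frac{n\Delta}q,\qquad \kappa=\frac{b\Delta}{\lambda^2},
\qquad S=\sum_eb_eP_e^2=\diag(s_1,\dots,s_n).
\]
Thus $b_e=\theta/R_e$ and $s_i=\sum_{e\ni i}b_e$. The \emph{bias} is
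$\beta=\lambda_1(A+S/\lambda)-\lambda$.
\end{definition}

In this notation the condition $q\ge(\Delta/\lambda)n\log n$ reads $b\ell\le\lambda$.

\section{Deterministic Bounds on the Bias}\label{sec:bias}

\begin{lemma}[Edge weights]\label{lem:weights}
Every edge satisfies $b_e\le\theta(\Delta+1)/2\le b$. Consequently
$\|S\|\le b\Delta=\kappa\lambda^2$ and $0\le\beta\le\kappa\lambda$.
\end{lemma}

\begin{proof}
For $e=\{i,j\}$, take the potential equal to $1$ at $i$, to $0$ at $j$, and to $1/2$
elsewhere. Its energy is $1+(d_i+d_j-2)/4\le(\Delta+1)/2$. By Dirichlet's principle this
bounds $1/R_e$. The other claims follow by summation and Weyl's inequality.
\end{proof}

\begin{proposition}[Size of the bias]\label{prop:bias}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For every connected graph,
$\theta\lambda/4\le\beta\le\theta\Delta(\Delta+1)/(2\lambda)$.
\item If $\Delta\le3\lambda/2$, then
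$\beta\ge\frac12\theta\lambda\bigl(1-\sqrt{2(\Delta/\lambda-1)}\bigr)^2$.
\item If $G$ is $d$-regular, then $m/q\le\beta\le(1+1/d)\,m/q$.
\end{enumerate}
\end{proposition}

\begin{proof}
The upper bounds follow from $\beta\le\|S\|/\lambda$ and Lemma~\ref{lem:weights}. Let
$x_e\le y_e$ be the two values of $v$ on the edge $e$. The Rayleigh quotient at $v$
gives
\begin{equation}\label{eq:rayleigh}
\beta\ge\frac{v^\top Sv}\lambda=\frac\theta\lambda\sum_e\frac{x_e^2+y_e^2}{R_e}.
\end{equation}
In a rooted spanning tree, the map sending each edge to its endpoint farther from the
root is injective. So the sum of $x_e^2$ over any spanning tree is at most $\|v\|^2=1$.
Averaging over spanning trees gives $\sum_eR_ex_e^2\le1$.

\emph{Part (a).} Since $\sum_ex_ey_e=\lambda/2$, Cauchy--Schwarz gives
$\lambda^2/4\le\sum_ey_e^2/R_e$. Now use~\eqref{eq:rayleigh}.

\emph{Part (b).} In the same way, $(\sum_ex_e^2)^2\le\sum_ex_e^2/R_e$. Hence
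$\beta\ge(2\theta/\lambda)(\sum_ex_e^2)^2$. We have $\sum_ex_e^2\le\lambda/2$ and
$\sum_e(y_e-x_e)^2=v^\top L_Gv\le\Delta-\lambda$, so
\[
\sum_ex_e^2=\frac\lambda2-\sum_ex_e(y_e-x_e)
\ge\frac\lambda2-\sqrt{\frac\lambda2(\Delta-\lambda)}\ge0 .
\]

\emph{Part (c).} Here $x_e^2=y_e^2=1/n$ and $\sum_e1/R_e\ge m^2/(n-1)$. Thus
\eqref{eq:rayleigh} gives $\beta\ge2m^2/(qnd)=m/q$.
\end{proof}

\section{Probabilistic Bounds in the Poisson Model}\label{sec:poisson}

Let $(N_e(t))_{0\le t\le1}$, $e\in E$, be independent Poisson processes with rates
$1/b_e=qp_e$. Define
\[
\widetilde N_e(t)=N_e(t)-t/b_e,\qquad W_t=\sum_eb_eN_e(t)P_e,\qquad \Phi_t=W_t-tA .
\]
The usual transfer for monotone events (see~\cite[Chapter~5]{mu}) lets us replace $A_H$
by $W_1$.

\begin{lemma}[Poisson transfer]\label{lem:transfer}
For every interval $J$, bounded or not,
$\Pr[\lamH\notin J]\le2\Pr[\lambda_1(W_1)\notin J]$.
\end{lemma}

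\begin{proof}
Take an infinite sequence of independent draws $e_1,e_2,\dots$, and let
$\Lambda_k=\lambda_1(\sum_{i\le k}b_{e_i}P_{e_i})$. The summands are entrywise
nonnegative, so $\Lambda_k$ is nondecreasing. Let $N$ be an independent Poisson variable
of mean $q$. Then $\Lambda_q$ has the law of $\lamH$ and $\Lambda_N$ has the law of
$\lambda_1(W_1)$. The integer $q$ is a median of $N$~\cite{choi}. If $\Lambda_q$ lies
above $J$ and $N\ge q$, then $\Lambda_N$ lies above $J$. If $\Lambda_q$ lies below $J$
and $N\le q$, then $\Lambda_N$ lies below $J$.
\end{proof}

\subsection{A Martingale Inequality}

Let $X_t=X_0+\sum_e\int_0^tF_e\,d\widetilde N_e$, with bounded predictable integrands
$F_e$, and let $\varphi$ be smooth. By the change of variables formula for jump
processes, $\varphi(X_t)$ is a local martingale plus the time integral of the
\emph{drift}
\begin{equation}\label{eq:drift}
\sum_e\frac1{b_e}\bigl[\varphi(X+F_e)-\varphi(X)-\varphi'(X)F_e\bigr].
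\end{equation}
The next lemma is a simple case of the matrix Freedman
inequality~\cite{oliveira,tropp,bgm}.

\begin{lemma}[Freedman bound]\label{lem:freedman}
Suppose that $X_0=0$ and that the $F_e$ are symmetric $k\times k$ matrices with
$\|F_e\|\le B$ and $\|\sum_eF_e^2/b_e\|\le V$ at all times, where $B,V>0$ are constants.
Then for $u>0$,
\[
\Pr\Bigl[\sup_{t\le1}\|X_t\|>2\sqrt{Vu}+Bu\Bigr]\le2ke^{-u}.
\]
\end{lemma}

\begin{proof}
Let $s=\min\{\sqrt{u/V},1/B\}$. By the Golden--Thompson inequality and
$e^x-1-x\le x^2$ for $|x|\le1$, the drift of $\tr e^{sX_t}$ is at most
\[
\sum_e b_e^{-1}\tr\bigl[e^{sX}(e^{sF_e}-I-sF_e)\bigr]\le s^2V\tr e^{sX}.
\]
So $e^{-s^2Vt}\tr e^{sX_t}$ is a nonnegative supermartingale starting at $k$. Outside an
event of probability $ke^{-u}$ it stays below $e^u$, and then
$\lambda_1(X_t)\le u/s+sV\le2\sqrt{Vu}+Bu$. Apply the same argument to $-X$.
\end{proof}

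\subsection{The Operator Norm}

Let $X=\sum_e\sqrt{\xi_e}\,g_eP_e$, where the $\xi_e\ge0$ are fixed and the $g_e$ are
independent standard Gaussians. Put $\sigma^2=\max_i\sum_{e\ni i}\xi_e$ and
$\sigma_*^2=\max_e\xi_e$. Bandeira and van Handel~\cite[Theorem~1.1]{bvh} proved
$\E\|X\|\le C(\sigma+\sigma_*\sqrt{\log n})$. The norm of $X$ is a
$\sqrt2\sigma_*$-Lipschitz function of $(g_e)$, so Gaussian concentration gives
\begin{equation}\label{eq:bvh}
(\E\|X\|^r)^{1/r}\le C(\sigma+\sigma_*\sqrt r)\qquad(r\ge\ell).
\end{equation}
We apply this with random variances, as is done in the proof of
\cite[Corollary~3.5]{bvh}.

\begin{lemma}[Norm of the noise]\label{lem:norm}
For all $a,h\ge1$, with probability at least $1-n^{-a}$,
\[
\sup_{t\le1}\|\Phi_t\|\le
C_a\Bigl(\sqrt{b\Delta}+b\sqrt\ell+e^{h/2}\sqrt{b\ell}+\frac{b\ell}{\sqrt h}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $r=a\ell$. Write $N_e=N_e(1)$, let $(N_e')$ be an independent copy, and set
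$\xi_e=b_e^2(N_e+N_e')$. Given $N_e+N_e'$, the difference $N_e-N_e'$ is a sum of that
many independent uniform signs. A uniform sign has the law of
$\sqrt{\pi/2}\;\E[g\mid\operatorname{sign}g]$ for a standard Gaussian $g$. Two
applications of Jensen's inequality give
\[
\E\|\Phi_1\|^r\le\E\Bigl\|\sum_eb_e(N_e-N_e')P_e\Bigr\|^r
\le(\pi/2)^{r/2}\,\E\Bigl\|\sum_e\sqrt{\xi_e}\,g_eP_e\Bigr\|^r .
\]
Let $E'\subseteq E$. Since $b_e\le b$ and $e^{hx}-1\le xe^h$ for $0\le x\le1$,
\[
\log\E\exp\Bigl(\frac h{b^2}\sum_{e\in E'}\xi_e\Bigr)
=\sum_{e\in E'}\frac2{b_e}\bigl(e^{hb_e^2/b^2}-1\bigr)\le\frac{2|E'|e^h}b .
\]
So $\sum_{e\in E'}\xi_e$ exceeds $(2|E'|be^h+b^2u)/h$ with probability at most $e^{-u}$.
Use this for the edges at each vertex, with $1$ in place of $h$, and for each single
edge, with the given $h$. Taking union bounds and integrating the tails, we get
\[
(\E\sigma^r)^{1/r}\le C(\sqrt{b\Delta}+b\sqrt r),\qquad
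(\E\sigma_*^r)^{1/r}\le C\bigl(e^{h/2}\sqrt b+b\sqrt{r/h}\bigr).
\]
By~\eqref{eq:bvh}, applied conditionally on $(\xi_e)$, the quantity
$(\E\|\Phi_1\|^r)^{1/r}$ obeys the stated bound. By Doob's inequality for the
submartingale $\|\Phi_t\|^r$, the supremum exceeds $e\,(\E\|\Phi_1\|^r)^{1/r}$ with
probability at most $e^{-r}=n^{-a}$.
\end{proof}

\begin{corollary}[A bound for every budget]\label{cor:allq}
For every $q\ge1$ and $a\ge1$, with probability at least $1-n^{-a}$,
\[
|\lamH-\lambda|\le C_a\bigl(\sqrt{b\Delta}+\sqrt{b\ell}+b\ell\bigr).
\]
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:norm} with $h=1$ and exponent $a+1$, then Weyl's inequality and
Lemma~\ref{lem:transfer}.
\end{proof}

\section{Distortion Without a Spectral Gap}\label{sec:main}

Define the relative error
\[
\eta=\frac{\Delta}{\lambda^2}\sqrt{b\ell}+\kappa^2 .
\]
Our aim is to show that $\lamH=\lambda+\beta+O(\eta\lambda)$. Since
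$\lambda\le\Delta\le\lambda^2$,
\begin{equation}\label{eq:elementary}
b\le\kappa\lambda,\qquad \kappa\le b,\qquad \sqrt{b\ell}\le\eta\lambda .
\end{equation}
In Sections~\ref{sec:flow}--\ref{sec:top} we assume that
\begin{equation}\label{eq:standing}
b\ell\le\lambda\qquad\text{and}\qquad\kappa\le1/24 .
\end{equation}
The second assumption is removed in Section~\ref{sec:theorem}.

\subsection{A Resolvent Martingale}\label{sec:flow}

Split off the top of the spectrum by setting
\[
U=\bigl((A-\tfrac\lambda2I)_+\bigr)^{1/2},\qquad A_0=A-U^2 .
\]
Then $A_0\preceq\frac\lambda2I$ and $\|U\|^2=\lambda/2$. For real $x$ we have
$(x-\lambda/2)_+\le x^2/(2\lambda)$ and $|\min\{x,\lambda/2\}|\le|x|$. Since $A_{jj}=0$
and $(A^2)_{jj}=d_j$, it follows that
\begin{equation}\label{eq:rows}
\|U\be_j\|^2=-(A_0)_{jj}\le\frac\Delta{2\lambda},\qquad\|A_0\be_j\|^2\le\Delta .
\end{equation}
Let $z=\lambda+\beta$ and $Z=zI-S/\lambda$. The matrix $Z$ is diagonal, and
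$|Z_{jj}-\lambda|\le\kappa\lambda$ by Lemma~\ref{lem:weights}.

For symmetric $M\succ bI$ define the \emph{self-energy}
\[
\Sigma(M)=\sum_eb_eP_e(M-b_eP_e)^{-1}P_e\succeq0 .
\]
Let $\tau=\min\{1,\inf\{t:\|\Phi_t\|>\lambda/8\}\}$, and let $M_t$ solve
\begin{equation}\label{eq:flow}
M_t=Z-A_0-\Phi_t+\int_0^t\Sigma(M_s)\,ds,\qquad0\le t\le\tau .
\end{equation}
That is, $M$ jumps by $-b_eP_e$ when $N_e$ jumps, and between jumps it follows the smooth
equation $\dot M=A+\Sigma(M)$. As long as the solution exists and $t<\tau$, positivity of
$\Sigma$ gives
\[
M_t\succeq\bigl(1-\tfrac1{24}-\tfrac12-\tfrac18\bigr)\lambda I=\tfrac\lambda3I .
\]
As $b\le\lambda/24$, we also have $M_t-b_eP_e\succeq\frac\lambda4I$ for every $e$, and
hence $\Sigma(M_t)\preceq4S/\lambda$. The solution thus stays in a compact subset of
$\{M\succ bI\}$. So it exists on all of $[0,\tau]$, is unique and adapted, and satisfies
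$M_t\succeq\frac\lambda4I$ there.

Put $\Gamma_t=M_t^{-1}$, so that $\|\Gamma_t\|\le4/\lambda$. In all integrands below,
$M$ and $\Gamma$ stand for left limits. Define
\[
T_e=b_eP_e+b_e^2P_e(M-b_eP_e)^{-1}P_e .
\]
This symmetric matrix is supported on the $2\times2$ block of $e$, and
\begin{equation}\label{eq:T}
\|T_e-b_eP_e\|\le4b_e^2/\lambda,\qquad\|T_e\|\le2b_e .
\end{equation}
The resolvent identity, used twice, shows that
$(M-b_eP_e)^{-1}-\Gamma=\Gamma T_e\Gamma$. This is the jump of $\Gamma$ when $N_e$
jumps. Between jumps,
$\dot\Gamma=-\Gamma(A+\Sigma(M))\Gamma=-\sum_eb_e^{-1}\Gamma T_e\Gamma$, which exactly
compensates the jumps. Therefore
\begin{equation}\label{eq:martingale}
\Gamma_t=\Gamma_0+\sum_e\int_0^t\Gamma T_e\Gamma\,d\widetilde N_e,
\qquad0\le t\le\tau .
\end{equation}
We set all integrands to zero after time $\tau$.

\subsection{Concentration of the Self-Energy}

\begin{lemma}[Self-energy]\label{lem:self}
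Assume~\eqref{eq:standing} and let $a\ge1$. With probability at least $1-n^{-a}$,
\[
\sup_{t<\tau}\|\Sigma(M_t)-S/\lambda\|\le C_a\eta\lambda .
\]
\end{lemma}

\begin{proof}
Let $B_i=\sum_{j\sim i}b_{ij}\be_j\be_j^\top$, so that $\tr B_i=s_i$ and
$0\preceq B_i\preceq bI$. For $e=\{i,j\}$ we have
$P_e\Gamma P_e=\Gamma_{jj}\be_i\be_i^\top+\Gamma_{ii}\be_j\be_j^\top+\Gamma_{ij}P_e$.
Hence
\begin{equation}\label{eq:split}
\Sigma(M)=\diag\bigl(\tr(B_i\Gamma)\bigr)_{i\le n}
+\sum_{e=\{i,j\}}b_e\Gamma_{ij}P_e+\sum_eb_eP_e\Gamma T_e\Gamma P_e .
\end{equation}

\textbf{Step 1: The last two terms.}
By Cauchy--Schwarz, each absolute row sum of the middle term is at most
$b\sqrt\Delta\,\|\Gamma\|\le4\sqrt{\kappa b}\le4\eta\lambda$. This bounds its norm. Since
$\|\Gamma T_e\Gamma\|\le32b/\lambda^2$, the last term lies between
$\pm(32b/\lambda^2)S$ in the semidefinite order. Its norm is therefore at most
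$32b\kappa\le32\kappa^2\lambda$.

\textbf{Step 2: The diagonal at time zero.}
We have $\Gamma_0=Z^{-1}+Z^{-1}A_0Z^{-1}+Z^{-1}A_0\Gamma_0A_0Z^{-1}$. With~\eqref{eq:rows}
this gives $|(\Gamma_0)_{jj}-1/\lambda|\le C(\kappa/\lambda+\Delta/\lambda^3)$. As
$s_i\le\kappa\lambda^2$,
\[
|\tr(B_i\Gamma_0)-s_i/\lambda|\le C\bigl(\kappa^2\lambda+\kappa\Delta/\lambda\bigr)
\le C\eta\lambda .
\]
The last inequality uses $\kappa\le\min\{1,b\}\le\sqrt b$.

\textbf{Step 3: Fluctuation of the diagonal.}
Fix $i$ and let $Q=\Gamma B_i\Gamma\succeq0$. Then $Q_{jj}\le16b/\lambda^2$ and
$\tr Q\le16\kappa$. By~\eqref{eq:martingale}, $\tr(B_i\Gamma_t)$ is a scalar martingale
with integrands $F_e=\tr(T_eQ)$. For $e=\{j,k\}$, \eqref{eq:T} gives
$|F_e|\le2b_e(Q_{jj}+Q_{kk})$. Thus
\[
|F_e|\le\frac{64b^2}{\lambda^2},\qquad
\sum_e\frac{F_e^2}{b_e}\le8\sum_js_jQ_{jj}^2\le Cb\kappa^2 .
\]
Apply Lemma~\ref{lem:freedman} with $u=(a+2)\ell$ and take a union bound over $i$. With
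probability at least $1-n^{-a}$, for all $i$ and all $t\le\tau$,
\[
|\tr(B_i\Gamma_t)-\tr(B_i\Gamma_0)|
\le C_a\bigl(\kappa\sqrt{b\ell}+b^2\ell/\lambda^2\bigr)\le C_a\sqrt{b\ell}
\le C_a\eta\lambda .
\]
Inserting the three steps in~\eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Control of the Top Spectral Subspace}\label{sec:top}

Let $Y=U\Gamma$, with columns $y_j=U\Gamma\be_j$. Note that $\|Y\|^2\le8/\lambda$. The
next lemma says that the columns stay short. It does the work that delocalization does
in~\cite{steier}.

\begin{lemma}[Column bound]\label{lem:columns}
Assume~\eqref{eq:standing} and let $a\ge1$. With probability at least $1-n^{-a}$,
\[
\sup_{t\le\tau}\max_j\|y_j(t)\|^2\le C_a\Delta/\lambda^3 .
\]
\end{lemma}

\begin{proof}
Put $\rho=\Delta/\lambda^3$, $f_j=\rho+\|y_j\|^2$ and $\mu=\max_jf_j$. Then
$\mu\ge\rho\ge\lambda^{-2}$.

\textbf{Step 1: Initial value.}
From $\Gamma_0(Z-A_0)=I$ we get $Z_{jj}\,y_j(0)=U\be_j+U\Gamma_0A_0\be_j$. By
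\eqref{eq:rows}, $\mu(0)\le C\rho$.

\textbf{Step 2: Jumps.}
Fix $j$, and let $x=\Gamma\be_j$ and $w=Y^\top y_j$. The coordinates of $w$ are
$\langle y_i,y_j\rangle$, so
\[
\|x\|^2\le16/\lambda^2,\qquad x^\top Sx\le16\kappa,\qquad
\|w\|_\infty\le\mu,\qquad\|w\|^2\le8\mu/\lambda .
\]
By~\eqref{eq:martingale}, $y_j$ is a martingale with integrands $g_e=YT_ex$. Since
$\|YP_e^2\|^2\le2\mu$, \eqref{eq:T} gives $\|g_e\|^2\le8\mu b_e^2\|P_ex\|^2$. Using
$\sum_eb_e\|P_ex\|^2=x^\top Sx$, we obtain
\begin{equation}\label{eq:g}
\|g_e\|\le C\frac b\lambda\sqrt\mu,\qquad\sum_e\frac{\|g_e\|^2}{b_e}\le C\mu .
\end{equation}
The component of $g_e$ along $y_j$ has smaller variance, because the main part of $T_e$
is off-diagonal. For $e=\{i,k\}$, \eqref{eq:T} gives
\[
|\langle y_j,g_e\rangle|=|w^\top T_ex|
\le b_e|w_ix_k+w_kx_i|+\frac{Cb_e^2}\lambda\,\mu\,\|P_ex\| .
\]
Therefore
\begin{equation}\label{eq:radial}
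\sum_e\frac{\langle y_j,g_e\rangle^2}{b_e}
\le4b\|w\|^2\|x\|^2+C\frac{b^2}{\lambda^2}\mu^2\,x^\top Sx
\le C\frac b\lambda\mu^2,
\end{equation}
where we used $\lambda^{-2}\le\mu$. The jump of $f_j$ is
$\delta_e=2\langle y_j,g_e\rangle+\|g_e\|^2$. Since $b/\lambda\le1/\ell$,
\eqref{eq:g} and~\eqref{eq:radial} give an absolute constant $C'$ such that
\begin{equation}\label{eq:delta}
|\delta_e|\le\frac{C'\mu}\ell,\qquad\sum_e\frac{\delta_e^2}{b_e}\le\frac{C'\mu^2}\ell .
\end{equation}

\textbf{Step 3: A supermartingale.}
Let $r=\lceil\ell\rceil$, so that $2\le r\le2\ell$ and $n^{1/r}\le e$. Put
$\Psi=\sum_jf_j^r=\|f\|_r^r$ and $\hat f_j=f_j+C'\mu/\ell$. By~\eqref{eq:drift},
Taylor's formula, \eqref{eq:g} and~\eqref{eq:delta}, the drift of $f_j^r$ is
\begin{align*}
\sum_e\frac{(f_j+\delta_e)^r-f_j^r-2rf_j^{r-1}\langle y_j,g_e\rangle}{b_e}
&\le rf_j^{r-1}\sum_e\frac{\|g_e\|^2}{b_e}
+\frac{r^2}2\hat f_j^{\,r-2}\sum_e\frac{\delta_e^2}{b_e}\\
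&\le Cr\mu^2\hat f_j^{\,r-2}.
\end{align*}
Now $\mu\le\|f\|_r$, so $\|\hat f\|_r\le(1+eC'/\ell)\|f\|_r$. By H\"older's inequality,
\[
\sum_j\hat f_j^{\,r-2}\le n^{2/r}\|\hat f\|_r^{r-2}\le C\|f\|_r^{r-2}.
\]
Hence the drift of $\Psi$ is at most $C''r\Psi$ for an absolute constant $C''$. So
$e^{-C''rt}\Psi_t$, stopped at $\tau$, is a nonnegative supermartingale. With probability
at least $1-n^{-a}$, for all $t\le\tau$,
\[
\mu(t)^r\le\Psi_t\le n^ae^{C''r}\Psi_0\le n^{a+1}e^{C''r}(C\rho)^r .
\]
Taking $r$th roots gives $\mu(t)\le C_a\rho$.
\end{proof}

\begin{lemma}[Compressed resolvent]\label{lem:compressed}
Assume~\eqref{eq:standing} and let $a\ge1$. With probability at least $1-2n^{-a}$,
\[
\sup_{t\le\tau}\|U\Gamma_tU-U\Gamma_0U\|\le C_a\eta .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:martingale}, $U\Gamma_tU$ has integrands $F_e=YT_eY^\top$. Let
$\bar\mu=C_a\Delta/\lambda^3$ be the bound in Lemma~\ref{lem:columns}. Multiply the
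integrands by the predictable indicator of $\{\max_j\|y_j(t-)\|^2\le\bar\mu\}$. Outside
an event of probability $n^{-a}$, this does not change the process.

When the indicator equals one, $\|YP_e^2\|^2\le2\bar\mu$. Then~\eqref{eq:T} gives
$\|F_e\|\le4b\bar\mu$ and
\[
F_e^2\preceq2\bar\mu\,YT_e^2Y^\top\preceq8\bar\mu b_e^2\,YP_e^2Y^\top,\qquad
\Bigl\|\sum_e\frac{F_e^2}{b_e}\Bigr\|\le8\bar\mu\,\|YSY^\top\|
\le\frac{64\bar\mu b\Delta}\lambda .
\]
Lemma~\ref{lem:freedman} with $k=n$ and $u=(a+2)\ell$ bounds the deviation by
\[
C_a\Bigl(\frac\Delta{\lambda^2}\sqrt{b\ell}+\frac{\Delta}{\lambda^3}\,b\ell\Bigr)
\]
with probability at least $1-n^{-a}$. This is at most $C_a\eta$, because
$\sqrt{b\ell}\le\sqrt\lambda\le\lambda$.
\end{proof}

\subsection{Main Theorem}\label{sec:theorem}

\begin{theorem}[Second-order expansion]\label{thm:main}
For every $a\ge1$ there is a constant $C_a$ with the following property. Let $G$ be a
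connected simple unweighted graph on $n\ge3$ vertices, and let $H$ be sampled with
$q\ge(\Delta/\lambda)\,n\log n$ draws. Put $b=n\Delta/q$. Then, with probability at least
$1-n^{-a}$,
\[
\left|\lamH-\lambda_1\!\left(A_G+\frac S\lambda\right)\right|
\le C_a\left(\frac\Delta\lambda\sqrt{b\log n}+\frac{b^2\Delta^2}{\lambda^3}\right).
\]
\end{theorem}

\begin{proof}
We show that $|\lambda_1(W_1)-z|\le C_a\eta\lambda$ with probability at least
$1-4n^{-a}$, where $z=\lambda+\beta$. The theorem then follows from
Lemma~\ref{lem:transfer}, after replacing $a$ by $a+2$.

\textbf{Step 1: Reduction to small $\eta$.}
Since $b\ell\le\lambda\le\Delta$, we have
$b\sqrt\ell\le\sqrt{b\Delta}=\sqrt\kappa\,\lambda\le\eta^{1/4}\lambda$. So for each
$h\ge1$, Lemma~\ref{lem:norm} and~\eqref{eq:elementary} give, with probability at least
$1-n^{-a}$,
\begin{equation}\label{eq:apriori}
\sup_{t\le1}\|\Phi_t\|\le C_a\lambda\bigl(\eta^{1/4}+e^{h/2}\eta+h^{-1/2}\bigr).
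\end{equation}
Choose $h$ large and then $\eta_0>0$ small, both depending only on $a$, so that
$\eta\le\eta_0$ has three consequences: the right side of~\eqref{eq:apriori} is at most
$\lambda/8$; we have $\kappa\le1/24$; and the bound in Lemma~\ref{lem:compressed} is at
most $1/2$.

If $\eta>\eta_0$, then~\eqref{eq:apriori} and $\kappa\le\eta^{1/2}$ already give
$|\lambda_1(W_1)-z|\le\|\Phi_1\|+\kappa\lambda\le C_a\eta\lambda$. So assume
$\eta\le\eta_0$. Then~\eqref{eq:standing} holds. With probability at least $1-4n^{-a}$,
we have $\tau=1$ and the conclusions of Lemmas~\ref{lem:self} and~\ref{lem:compressed}
hold. We work on this event.

\textbf{Step 2: Locating the eigenvalue.}
We use the Birman--Schwinger principle in the following form: for $M\succ0$ and
$\gamma>0$,
\begin{equation}\label{eq:bs}
\lambda_{\min}(M-U^2/\gamma)=0\quad\Longleftrightarrow\quad\|UM^{-1}U\|=\gamma .
\end{equation}
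Indeed, $M-U^2/\gamma$ is congruent to $I-M^{-1/2}U^2M^{-1/2}/\gamma$, and
$M^{-1/2}U^2M^{-1/2}$ has the same eigenvalues as $UM^{-1}U$.

By the definition of $z$, the matrix $M_0-U^2=zI-(A+S/\lambda)$ has least eigenvalue
zero. So $\|U\Gamma_0U\|=1$. Let $\gamma=\|U\Gamma_1U\|$. Lemma~\ref{lem:compressed}
gives $|\gamma-1|\le C_a\eta$ and $\gamma\ge1/2$. By~\eqref{eq:flow},
\[
M_1-\frac{U^2}\gamma=zI-W_1+\int_0^1\Bigl(\Sigma(M_t)-\frac S\lambda\Bigr)dt
+\Bigl(1-\frac1\gamma\Bigr)U^2 .
\]
The left side has least eigenvalue zero, by~\eqref{eq:bs}. The last two terms on the
right have norm at most $C_a\eta\lambda$, by Lemma~\ref{lem:self} and
$\|U^2\|=\lambda/2$. Weyl's inequality gives $|z-\lambda_1(W_1)|\le C_a\eta\lambda$.
\end{proof}

\begin{corollary}[Distortion bound]\label{cor:distortion}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-n^{-a}$,
\[
|\lamH-\lambda|\le C_a\,\frac\Delta\lambda\bigl(b+\sqrt{b\log n}\bigr).
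\]
In particular, if $q=\lceil cn\log n/\eps^2\rceil$ and $\eps^2\Delta\le c\lambda$, then
with the same probability
\begin{equation}\label{eq:eps}
|\lamH-\lambda|\le C_a\left(\frac{\eps\Delta^{3/2}}{\sqrt c\,\lambda}
+\frac{\eps^2\Delta^2}{c\,\lambda\log n}\right).
\end{equation}
\end{corollary}

\begin{proof}
If $\kappa\le1$, then $\beta$ and $\kappa^2\lambda$ are at most
$\kappa\lambda=b\Delta/\lambda$, and we apply Theorem~\ref{thm:main}. If $\kappa>1$, then
$\sqrt{b\Delta}=\sqrt\kappa\,\lambda$ and $b\ell\le\lambda$ are at most $\kappa\lambda$,
and we apply Corollary~\ref{cor:allq}. For~\eqref{eq:eps}, note that
$b\ell\le\eps^2\Delta/c\le\lambda$.
\end{proof}

\subsection{Corollaries for Specific Graph Families}

\begin{corollary}[Regular graphs]\label{cor:regular}
Let $G$ be connected and $d$-regular, and let $q\ge n\log n$. With probability at least
$1-n^{-a}$,
\[
\left|\lamH-d-\frac mq\right|
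\le C_a\left(\sqrt{\frac{m\log n}q}+\frac nq\cdot\frac mq\right).
\]
\end{corollary}

\begin{proof}
Here $\lambda=\Delta=d$ and $b=2m/q\le d$. By Proposition~\ref{prop:bias}(c),
$|\beta-m/q|\le b/d\le\min\{1,b\}\le\sqrt b$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Nearly regular graphs]\label{cor:near}
Consider connected graphs with $n\to\infty$ and $\Delta=O(\lambda)$, and budgets with
$(\Delta/\lambda)n\log n\le q=o(n\Delta/\log n)$. With probability $1-o(1)$, the
difference $\lamH-\lambda$ is positive and
\[
\lamH-\lambda=(1+o(1))\,\beta=\Theta(n\lambda/q).
\]
If moreover $2m/n=(1-o(1))\Delta$, then $\lamH-\lambda=(1+o(1))\,m/q$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:bias}(a) gives $\beta=\Theta(b)$. Since $\ell=o(b)$ and
$b\le\lambda/\ell$, the error in Theorem~\ref{thm:main} is $o(b)$. Under the extra
hypothesis, $\lambda\ge2m/n$ gives $\Delta/\lambda\to1$, and the range of $q$ forces
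$\Delta\to\infty$. Parts (a) and (b) of Proposition~\ref{prop:bias} then give
$\beta=(1+o(1))\theta\Delta/2=(1+o(1))m/q$.
\end{proof}

\begin{remark}[Random graph models]
Take a balanced stochastic block model with a fixed number of communities and edge
probabilities $p_{\mathrm{out}}\le p_{\mathrm{in}}$. This includes Erd\H{o}s--R\'enyi
graphs. Suppose that $np_{\mathrm{in}}/\log^2n\to\infty$ and
$n^2p_{\mathrm{out}}\to\infty$. With probability $1-o(1)$ the graph is connected and, by
Chernoff's bound, all its degrees are $(1-o(1))\Delta$. So the distortion is
$(1+o(1))m/q$ whenever $2n\log n\le q=o(n^2p_{\mathrm{in}}/\log n)$. This covers the
case $p_{\mathrm{out}}=o(p_{\mathrm{in}})$, which the block-model corollary
of~\cite{steier} excludes.
\end{remark}

\section{Lower Bounds and Tightness}\label{sec:lower}

\subsection{The Fluctuation Term}

\begin{proposition}[Chain of cliques]\label{prop:chain}
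Let $k\ge d\ge3$. Form $G$ by joining $k$ copies of $K_d$ in a path, using bridges with
pairwise distinct endpoints. If $q\ge2n\log n$, then with probability $1-o(1)$ as
$n=kd\to\infty$,
\[
\lamH-\lambda\ge\tfrac15\sqrt{b\log n}-1 .
\]
\end{proposition}

\begin{proof}
Here $d-1\le\lambda\le\Delta=d$. Each clique edge has $R_e=2/d$, so $b_e=\theta d/2$. In
the Poisson model, the numbers of draws in the cliques are independent Poisson variables
of mean $\nu=(d-1)/\theta\ge\ell$. If a clique receives $X$ draws, the Rayleigh quotient
of its indicator vector is $\theta X$.

Stirling's formula gives $\Pr[X=j]\ge e^{-(j-\nu)^2/\nu}/(e\sqrt j)$ for $j\ge1$. Put
$x=\sqrt\ell/3$, and sum over the integers $j$ in
$[\nu+x\sqrt\nu,\ \nu+(x+2)\sqrt\nu]$. There are at least $\sqrt\nu$ of them, all at most
$4\nu$. So
\[
\Pr[X\ge\nu+x\sqrt\nu]\ge e^{-(x+2)^2}/(2e)\ge n^{-1/4}/C .
\]
Since $k\ge\sqrt n$, some clique reaches this level with probability $1-o(1)$. Then
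\[
\lambda_1(W_1)\ge d-1+\tfrac13\sqrt{\theta(d-1)\ell}\ge\lambda-1+\tfrac15\sqrt{b\ell},
\]
because $\theta(d-1)\ge4b/9$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

If $b/\ell$ and $n$ exceed a large constant, Theorem~\ref{thm:main} and
Proposition~\ref{prop:bias}(a) show that the same graphs have distortion $\Omega(b)$.
For large $n$ they therefore attain the order of Corollary~\ref{cor:distortion} at every
budget with $2n\log n\le q\le n\Delta\log n/100$.

\subsection{Heterogeneous Graphs}

For $k\ge1$ and $D\ge3$, define $G_{k,D}$ as follows. Start with a clique of $k$
\emph{roots}. Give each root $D$ new neighbors, its \emph{children}. Give each pair of
children of the same root a new common neighbor of degree two. Then $\Delta=k-1+D$. A
root and its child are joined by their edge and by $D-1$ internally disjoint paths of
length three. By Rayleigh monotonicity,
\begin{equation}\label{eq:rootedge}
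R_e\le3/D\qquad\text{for every root--child edge }e .
\end{equation}
By symmetry, the Perron vector takes one value on each of the three vertex classes. These
values satisfy
\begin{equation}\label{eq:classes}
\lambda x_0=(k-1)x_0+Dx_1,\qquad\lambda x_1=x_0+(D-1)x_2,\qquad\lambda x_2=2x_1 .
\end{equation}
For $k=1$ this gives $\lambda=\sqrt{3D-2}$. For general $k$ it follows that
$k-1\le\lambda\le k-1+\sqrt{3D}$.

\begin{proposition}[The term $b\Delta/\lambda$ is attained]\label{prop:hetero}
There is an absolute constant $c_0>0$ with the following property. Let $G=G_{k,D}$ with
$2\sqrt D\le k-1\le D$, so that $\lambda=\Theta(k)$ and $\Delta=\Theta(D)$. If
\[
\frac{\log n}{c_0}\le b\le\min\Bigl\{\frac\lambda{\log n},\
\frac{c_0\lambda^2}\Delta\Bigr\},
\]
then $\lamH-\lambda\ge b\Delta/(90\lambda)$ with probability at least $1-1/n$.
\end{proposition}

\begin{proof}
Since $\lambda^2\ge4D$, \eqref{eq:classes} gives $x_1\le2x_0/\lambda$. Hence
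$Dx_1^2\le x_0^2$ and $\binom D2x_2^2\le x_0^2/2$. So the roots carry at least $2/5$ of
$\|v\|^2$. By~\eqref{eq:rootedge}, each root has $s_i\ge\theta D^2/3$. Using
\eqref{eq:rayleigh}, $\Delta\le2D$ and $\theta\Delta\ge2b/3$, we get
\[
\beta\ge\frac{2\theta D^2}{15\lambda}\ge\frac{b\Delta}{45\lambda}.
\]
The error in Theorem~\ref{thm:main} with $a=1$ is at most
$C(\sqrt{c_0}+c_0)\,b\Delta/\lambda$. Take $c_0$ small.
\end{proof}

Since $n=O(D^3)$, this range of $b$ is nonempty for large $D$ whenever
$k=\lfloor D^s\rfloor$ with $s\in(1/2,1]$ fixed.

\subsection{Sparsifiers That Delete Edges}

Call $H$ a \emph{$(1\pm\eps)$-sparsifier} if
$(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$. Every such $H$ has
$|\lamH-\lambda|\le\eps(2\Delta-\lambda)$ by~\cite[Theorem~3.4]{steier}. Open Problem~8.5
of that paper asks whether a sparsifier that deletes edges can have distortion
$\omega(\eps\lambda)$. It can, and the order $\eps\Delta$ is attained even when
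$\lambda=O(\sqrt\Delta)$.

\begin{proposition}[Large distortion]\label{prop:deletion}
Let $\eps\in(0,1)$, $D\ge3/\eps$ and $G=G_{1,D}$, so that $\Delta=D$ and
$\lambda<\sqrt{3\Delta}$.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a $(1\pm\eps)$-sparsifier $H$, supported on a proper subset of $E$, with
$\lamH\ge\eps\Delta/3$.
\item Every output of the sampling scheme that is a $(1\pm\eps)$-sparsifier has
$\lamH\ge\Delta\sqrt{(1-\eps)\theta/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $e,e'$ be two edges at the root. Delete $e$ and increase the weight of $e'$ by
$\eps D/3$. The Laplacian of a single edge satisfies $L_e\preceq R_eL_G$. So by
\eqref{eq:rootedge}, $L_H=L_G-L_e+(\eps D/3)L_{e'}$ lies between $(1-3/D)L_G$ and
$(1+\eps)L_G$. Finally, $\lamH$ is at least the weight of $e'$.

(b) The weighted degree of the root is a diagonal entry of $L_H$, so it is at least
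$(1-\eps)D$. By~\eqref{eq:rootedge}, each nonzero weight at the root is at least
$\theta D/3$. The squared norm of the root's row in $A_H$ is therefore at least
$(1-\eps)\theta D^2/3$, and it is at most $\|A_H\|^2=\lamH^2$.
\end{proof}

Fix $\eps$ and a large constant $c$, take $q=\lceil cn\log n/\eps^2\rceil$, and let
$D\to\infty$. Part (b) shows that the sampler itself then has
$\lamH/\lambda=\Omega(\sqrt{D/\log D})$ with high probability. It also shows that the
term $\sqrt{b\Delta}$ in Corollary~\ref{cor:allq} is attained.

\section{Comparison with Earlier Bounds}\label{sec:comparison}

Assume the hypotheses of~\eqref{eq:steier}. Interlacing with a single edge gives
$\lambda_2(A)\ge-1$, so $\gap\le2\lambda$. Thus $\eps^2\Delta/c\le\gap/32\le\lambda$, and
Theorem~\ref{thm:main} applies. Up to a constant, the ratio of our bound~\eqref{eq:eps}
to the second term of~\eqref{eq:steier} is
\[
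\frac\gap\lambda\left(\frac1{\log n}+\sqrt{\frac c{\eps^2\Delta}}\right).
\]
Since $c/(\eps^2\Delta)\le q/(2m\log n)$, the bracket is $O(1/\sqrt{\log n})$ for
$q\le m$ and $O(1/\log n)$ for $q\le m/\log n$. For budgets far above $m$, a large gap
can make~\eqref{eq:steier} the smaller of the two bounds. The next result
improves~\eqref{eq:steier} in that range too.

\begin{proposition}[Removing the logarithms under a gap]\label{prop:gap}
Let $q=\lceil cn\log n/\eps^2\rceil$ with $c\ge4$ and $0<\eps\le1/2$. Suppose that
$\|v\|_\infty\le K/\sqrt n$ and $\gap\ge8\eps\Delta/\sqrt c$. With probability at least
$1-4n^{-1/2}$,
\[
|\lamH-\lambda|\le C\left(\frac{K\eps\Delta}{\sqrt{cn}}
+\frac{\eps^2\Delta^2}{c\,\gap\log n}\right).
\]
\end{proposition}

\begin{proof}
Put $\Phi=A_H-A$, $\zeta=\eps\Delta/\sqrt c$ and $\omega=\|v\|_\infty\le1$. Theorems~6.2
and~6.4 of~\cite{steier} show that, with probability at least $1-2n^{-1/2}$, we have
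$\|\Phi\|\le2\zeta\le\gap/4$ and
\[
|\lamH-\lambda|\le|v^\top\Phi v|+\frac{\|\Phi v\|^2}{\gap-2\|\Phi\|}
\le|v^\top\Phi v|+\frac{2\|\Phi v\|^2}\gap .
\]
The vector $\Phi v$ is a sum of $q$ independent, identically distributed, centered
vectors of norm at most $B=3b\omega$. For a unit vector $x$, the variance of
$x^\top\Phi v$ is at most
\[
\sum_eb_e(x^\top P_ev)^2\le2\omega^2x^\top Sx\le V:=2\omega^2b\Delta .
\]
Similarly, $\E\|\Phi v\|^2\le v^\top Sv\le b\Delta\le\zeta^2/\ell$. For such a sum,
Talagrand's inequality in Bousquet's form~\cite{bousquet} states that
$\|\Phi v\|\le2\E\|\Phi v\|+C(\sqrt{Vu}+Bu)$ with probability at least $1-e^{-u}$.
Bernstein's inequality gives $|v^\top\Phi v|\le C(\sqrt{Vu}+Bu)$ with probability at
least $1-2e^{-u}$.

Take $u=2\ell$. Since $b\Delta\ell\le\zeta^2$ and $b\ell\le\zeta$, we have
$\sqrt{Vu}+Bu\le C\omega\zeta$. Hence
\[
|\lamH-\lambda|\le C\Bigl(\omega\zeta+\frac{\zeta^2}{\ell\,\gap}
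+\frac{\omega^2\zeta^2}\gap\Bigr).
\]
The last term is at most the first, and $\omega\le K/\sqrt n$.
\end{proof}

This answers the question in \cite[Section~11.2]{steier} of whether the factor
$\sqrt{\log n}$ in~\eqref{eq:steier} can be removed.

\begin{remark}[General matrix concentration]
Consider a sum of independent centered matrices of norm at most $R$, with matrix variance
$\sigma^2$. The bounds on the top eigenvalue in~\cite[Section~2]{brvh} have an error
containing $R^{1/3}\sigma^{2/3}(\log n)^{2/3}+R\log n$. On a regular graph
$m/q\le\max_eb_e\le2m/q$, so $R$ has order $m/q$. That error is then at least of order
$(m/q)\log n$, and cannot resolve the shift $m/q$ of Corollary~\ref{cor:regular}. In our
proof, Lemma~\ref{lem:columns} reduces the effect of one sample on the top spectral
subspace from $b$ to $O(b\Delta/\lambda^2)$.
\end{remark}

\begin{remark}[A published experiment]
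Table~1 of~\cite{steier} reports a distortion of $3.98$ for $G(600,0.7)$. The other
entries in that row correspond to $\eps=0.7$ and $c=4$. These values give
$q\approx31{,}330$, $m\approx125{,}800$ and $m/q\approx4.0$. This is only a consistency
check, since our error bound is not small at that size.
\end{remark}

\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{Implications for Epidemic Modeling}

In the setting of Corollary~\ref{cor:near}, the distortion is a systematic bias. With
high probability the sparsified network has a lower mean-field threshold than the
original, by a relative amount $\Theta(n/q)$. When $2m/n=(1-o(1))\Delta$, the threshold
is multiplied by $1-(1+o(1))\,n/(2q)$. Subtracting $m/q$ from $\lamH$ then removes the
leading error, and this needs no spectral information about $G$.

\subsection{Open Questions}

\begin{enumerate}[label=(\arabic*)]
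\item \textbf{The factor $\Delta/\lambda$.} Can the term
$(\Delta/\lambda)\sqrt{b\log n}$ in Corollary~\ref{cor:distortion} be replaced by
$\sqrt{b\log n}$? This affects the order of that bound only when $\Delta/\lambda$ is
unbounded and $b=o(\log n)$. Our lower bounds do not cover that range.

\item \textbf{Smaller budgets.} Theorem~\ref{thm:main} needs some lower bound on $q$. On
the cycle with $q=n$ every draw has weight one, and the most frequent edge is drawn
$(1+o(1))\log n/\log\log n$ times, whereas the conclusion of the theorem would give
$\lamH=O(\sqrt{\log n})$. We do not know the weakest sufficient condition.
\end{enumerate}

\end{document}
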